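# Rate-Optimal Range-Based Spot Volatility Estimation for Multivariate Diffusion Models at a Fixed Sampling Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spot volatility matrix, as a function of the state, of a stationary diffusion in dimension $d\ge2$. The data are the opening, highest, lowest and closing values of each coordinate over $n$ periods of fixed length. The process is exponentially mixing and need not be reversible. Near the state of interest it is elliptic, the volatility matrix and the positive stationary density have Hölder smoothness $s\ge 2d+5$, and the unknown drift has smoothness $s-1$. Closing values alone do not identify the matrix in this class. We prove that, with highs and lows, the pointwise minimax rate is exactly $n^{-s/(2s+d+3)}$, and we attain it by a two-step estimator. Spot betas can be estimated at the faster rate $n^{-s/(2s+d+2)}$.

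## 1. Introduction

For many prices the only long record consists of daily or weekly bars. The highs and lows in these bars describe the path between sampling times, and a basic question is how far they can compensate for a low sampling frequency.

We consider a stationary solution of

$$X_t=X_0+\int_0^t b(X_u)\,du+\int_0^t\sigma(X_u)\,dW_u\tag{1}$$

in $\mathbb R^d$, $d\ge2$. The drift $b$ and the spot volatility matrix $a=\sigma\sigma^\top$ are unknown. The sampling interval is fixed and serves as the unit of time. For $i=1,\dots,n$ we observe the *bar*

$$\Big(X_{i-1},\ X_i,\ \big(\min_{i-1\le t\le i}X^k_t,\ \max_{i-1\le t\le i}X_t^k\big)_{k\le d}\Big).\tag{2}$$

Cai [1] combined ranges with the double smoothing of Bandi and Phillips [2], aiming to overcome the loss caused by moderate sampling frequencies. His analysis, like those of Christensen and Podolskij [3] and Bollerslev et al. [4], lets the sampling interval tend to zero. Parkinson [5], Rogers and Zhou [6], and Henkel and Reiß [7] used extremes in parametric models.

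At a fixed frequency, nonparametric estimation is a nonlinear inverse problem. Gobet et al. [8] found the minimax rate $n^{-s/(2s+3)}$ for the volatility of a reflected scalar diffusion observed through its closes. For $d\ge2$, Nickl [9] treated the reversible isotropic model $a=2fI$, $b=\nabla f$. In that model Alberti et al. [10] obtained the rate $n^{-(s-1)/(2s+d+2)}$, for $L^1$ loss and Sobolev smoothness.

In the general model, closes suffer from the aliasing studied by Phillips [11] and by Hansen and Sargent [12]. For example, let

$$V=\begin{pmatrix}1&0\\0&4/3\end{pmatrix},\qquad A_m=\begin{pmatrix}-1&-2\pi m\\2\pi m&-1\end{pmatrix},\qquad m=0,1,$$

and take $b(x)=A_mx$ and $a=-(A_mV+VA_m^\top)$. Both processes have stationary law $N(0,V)$, and $e^{A_0}=e^{A_1}$, so their closes have the same law. Their spot correlations are $0$ and $\pi/\sqrt{12}\approx0.91$. Appending independent coordinates gives examples for every $d\ge2$.

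In this paper we determine what highs and lows achieve in model (1). Under the smoothness, ellipticity and mixing conditions of Section 2, with $s\ge2d+5$, the minimax rate for $a$ at a point is

$$n^{-s/(2s+d+3)}.\tag{3}$$

The argument has three parts.

1. A bar shows whether the path stayed in a given box. The data therefore reveal the process killed on leaving the box, and its principal eigenvalue cannot be aliased.
2. Bars in which two coordinates both open near an extreme are especially informative about the spot betas $a_{jk}/a_{kk}$.
3. Stationarity gives a transport equation whose direction is a vector of betas. It expresses the volatility at a point through averages along a curve, which are easier to estimate.

Several tools come from earlier work. Eigenfunction estimating equations are due to Kessler and Sørensen [13], and moment conditions based on stationarity and time reversal to Hansen and Scheinkman [14]. Perturbation identities tested on eigenfunctions appear in [9, 10]. The wedge description of two correlated Brownian extremes [15] and the singular functions of elliptic problems at edges [16] are classical. Our first step uses the minimum distance method of Yatracos [17], and our second is a one-step correction in the manner of Le Cam.

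## 2. Nonparametric Range-Based Two-Step Spot Volatility Estimation

Write $U_t=(-t,t)^d$ and let the state of interest be $0$. Fix $s\ge2d+5$ and $M\ge1$, and let $C^s$ denote the Hölder space. We use the following conditions.

**T1** On $U_3$, $\|a\|_{C^s}\le M$, $\|b\|_{C^{s-1}}\le M$, and $a\ge M^{-1}I$.

**T2** On $U_3$, the stationary law has a density $\mu$ with $\|\mu\|_{C^s}\le M$ and $\mu\ge M^{-1}$.

**T3** The maximal correlation and the absolute regularity coefficient between $\sigma(X_u:u\le t)$ and $\sigma(X_u:u\ge t+t')$ are at most $Me^{-t'/M}$.

**T4** The kernel $K\in C_c^\infty(U_1)$ has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. We put $K_h=h^{-d}K(\cdot/h)$.

Let $\mathcal P$ be the set of laws of stationary solutions of (1) satisfying T1–T3. Constants $c,C>0$ depend only on $d,s,M$ and fixed auxiliary choices such as $K$.

*Remark 1.* No smoothness or ellipticity is required outside $U_3$.

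Let $L=\frac12a:\nabla^2+b\cdot\nabla$. Itô's formula and stationarity give $L^*\mu=0$ on $U_3$. Let $\Theta$ be the set of all triples $\vartheta=(a,b,\mu)$ on $U_3$ that satisfy this equation and the bounds in T1 and T2. Put $b^+=b$ and define the time-reversed drift $b^-$ by

$$\nabla\cdot(\mu a)=\mu\,(b^++b^-).\tag{4}$$

Let $L^\pm$ have coefficients $(a,b^\pm)$. Direct calculation gives $L^*(\mu f)=\mu L^-f$.

A *box* is a product $B\subset U_3$ of open intervals. The indicator $I_i^B$ that $X$ stays in $B$ during $[i-1,i]$ is a function of the bar (2). Let $P_t^\pm$ be the Dirichlet semigroups of $L^\pm$ on $B$. Local uniqueness for (1) and the preceding identity give

$$E[f(X_0)g(X_1)I_1^B]=\int\mu f\,P_1^+g=\int\mu g\,P_1^-f=:\iint f(x)g(y)\,\nu_B(x,y)\,dx\,dy.\tag{5}$$

We omit the sign when it plays no role. Let $\phi=\phi_B>0$ be the principal Dirichlet eigenfunction, with $L\phi=-\lambda\phi$ and $\|\phi\|_2=1$. Functions on $B$ are extended by zero. Define

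$$T=\int_0^1e^{\lambda t}P_t\,dt,\qquad J\phi=\big(\tfrac12\nabla^2\phi,\nabla\phi\big).$$

The values of $J\phi$ lie in the Euclidean space $\mathbb V$ of pairs $(D,\beta)$, where $D$ is a symmetric matrix and $\beta\in\mathbb R^d$. The spot betas are $v_{jk}=a_{jk}/a_{kk}$. Define $r_{jk}(x)\in\mathbb V$ by

$$r_{jk}(x)\cdot(D,\beta)=D_{jk}-v_{jk}(x)D_{kk}.\tag{6}$$

In particular $r_{kk}=0$.

**First step.** Let $\mathcal B_0$ be the finite family of boxes given by Lemma 3 below for $(t,t')=(2,3)$. Put $\varepsilon=n^{-(s-1)/(2s-2+d)}$. Choose a supremum-norm $\varepsilon$-net $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le C\varepsilon^{-d/(s-1)}$, as permitted by [18, Theorem 2.7.1]. To each pair $\vartheta',\vartheta''\in\mathcal N$ attach the statistic

$$\tau_i=\big(1_{U_3}\operatorname{sgn}(\mu'-\mu'')\big)(X_i)+\sum_{B\in\mathcal B_0}\operatorname{sgn}(\nu_B'-\nu_B'')(X_{i-1},X_i)\,I_i^B .$$

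Its mean $E_\vartheta\tau$ is defined through $\mu$ and the $\nu_B$ for every $\vartheta\in\Theta$. Let $\bar\tau$ be its average over the multiples of $\lceil\log^2n\rceil$ up to $n/3$. The preliminary estimator $\tilde\vartheta$ minimizes $\max_\tau|E_\vartheta\tau-\bar\tau|$ over $\vartheta\in\mathcal N$. Objects computed from it carry a tilde.

**Second step.** A *representation* of a $\mathbb V$-valued function $w$ is a finite sum $w=\sum_l\chi_lJ\tilde\phi_{B_l}$, with $B_l\subset U_1$ and $\chi_l\in C_c^2(B_l)$. Given one, let $g_l$ solve $\tilde T^*_{B_l}g_l=\chi_l$ (Lemma 1), and put

$$Z_i^+[w]=\sum_l\frac{g_l(X_{i-1})}{\tilde\mu(X_{i-1})}\Big\{e^{\tilde\lambda_{B_l}}\tilde\phi_{B_l}(X_i)I_i^{B_l}-\tilde\phi_{B_l}(X_{i-1})\Big\}.\tag{7}$$

Here all objects refer to $\tilde L^+$. Define $Z_i^-[w]$ in the same way from $\tilde L^-$, interchanging $X_{i-1}$ and $X_i$. We always use the representation constructed in Lemma 5.

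Let $h=n^{-1/(2s+d+3)}$, with $n$ large, and fix $j,k\le d$. Consider the vector field $\tilde v=(\tilde v_{lk})_{l\le d}$, whose $k$th component is one. Put $\ell=1/(4M^2)$, and take a smooth function $\eta$ equal to $1$ on $(-\infty,\ell/2]$ and to $0$ on $[\ell,\infty)$. In $U_1\cap\{x_k\le\ell\}$, let $\psi_0$ be the solution of

$$\tilde\mu\,\tilde v\cdot\nabla\psi_0=K_h\tilde v_{jk}$$

that vanishes off the forward flow lines through the support of $K_h$. Set $\psi=\eta(x_k)\psi_0$ and $\psi_1=\tilde\mu\,\eta'(x_k)\psi_0$, so that

$$\tilde\mu\,\tilde v\cdot\nabla\psi=K_h\tilde v_{jk}+\psi_1.\tag{8}$$

With $e_k$ the $k$th unit vector, define

$$w^+=K_h\tilde r_{jk}-\sum_l\tilde\mu\,\partial_l\psi\,\tilde r_{lk}-(\psi_1e_ke_k^\top,\ \tilde\mu\psi e_k),\qquad w^-=-(0,\ \tilde\mu\psi e_k),$$

$$\Xi=\tilde ae_k\cdot\nabla\psi+(\tilde b_k^++\tilde b_k^-)\psi .$$

Let $\operatorname{Ave}$ denote the average over $2n/3<i\le n$. The volatility estimator is

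$$\hat a_{jk}=\tilde a_{jk}(0)+\operatorname{Ave}\big\{Z_i^+[w^+]+Z_i^-[w^-]-\Xi(X_i)\big\},\tag{9}$$

truncated to $[-M,M]$. With $h'=n^{-1/(2s+d+2)}$, the beta estimator is

$$\hat v_{jk}=\tilde v_{jk}(0)+\operatorname{Ave}\big\{Z_i^+[K_{h'}\tilde r_{jk}]\big\}/\tilde a_{kk}(0),\tag{10}$$

truncated to $[-M^2,M^2]$.

*Remark 2.* Smoothing local averages a second time, as in [1], only changes the kernel. In the notation of [1] and under constant volatility, it gives a weighted mean of $O((h+\varepsilon)/\delta)$ independent squared ranges. It therefore cannot have the faster rate stated in Theorem 2 of that paper. Our second step uses different moment conditions, and no result of [1] is needed.

## 3. The Rate of Convergence and the Optimality of the Estimator

**Theorem 1.** *Let $d\ge2$ and $s\ge2d+5$, and let T4 hold. For all large $n$ and all $j,k$,*

$$\sup_{\mathcal P}E|\hat a_{jk}-a_{jk}(0)|^2\le Cn^{-2s/(2s+d+3)},\qquad \sup_{\mathcal P}E|\hat v_{jk}-v_{jk}(0)|^2\le Cn^{-2s/(2s+d+2)}.$$

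The proof needs five lemmas. All pairs $(a,b^\pm)$ arising from $\Theta$ lie in a closed bounded subset $\mathcal K$ of $C^{s-1}(U_3)$ on which $a\ge M^{-1}I$. This set is compact in $C^5$. For coefficients in $\mathcal K$ and boxes whose sides are bounded below, we use the following classical facts.

(a) Since $B$ is convex, the Dirichlet realizations of $L$ and $L^*$ in $L^2(B)$ have domain $H^2\cap H_0^1$, and $\|f\|_{H^2}\le C(\|Lf\|_2+\|f\|_2)$ [16, Theorem 3.2.1.2]. They generate analytic semigroups.

(b) For $t\le1$, $P_t$ has a strictly positive kernel bounded by $Ct^{-d/2}$ [19].

(c) The eigenvalue $-\lambda\le0$ is simple, all other eigenvalues have real part below $-\lambda$, and $L^*$ has a positive normalized eigenfunction $\phi^*$ for $-\lambda$. This is Jentzsch's theorem [20], applied to each $P_t$.

We also use interior Schauder estimates and the weak maximum principle [21].

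By (a) and the resolvent identity, the resolvents of two such operators differ by at most $C\|(a-\tilde a,b-\tilde b)\|_{L^\infty(B)}/|z|$ on the usual contour. The contour integral for the semigroup gives

$$\sup_{t\le1}\|P_t-\tilde P_t\|_{L^2\to L^2}\le C\|(a-\tilde a,b-\tilde b)\|_{L^\infty(B)}.\tag{11}$$

After rescaling $B$ to the unit cube, $\lambda,\phi,\phi^*$ therefore depend continuously on the coefficients and the box, the eigenfunctions in $L^2$ and in $C^4_{\rm loc}$. By compactness, $\lambda$, $\|\phi\|_\infty$, $\|\phi^*\|_\infty$ and $\|\phi\|_{H^2}$ are uniformly bounded. Likewise $\int\phi^*\tilde\phi\ge c$, and $\phi$ is uniformly positive at any fixed distance from $\partial B$.

**Lemma 1.** *For $\chi\in C_c^2(B)$, the equation $T^*g=\chi$ has a unique solution in $L^2(B)$. It has the form $g=-(L^*+\lambda)\chi+g'$, with $\|g'\|_\infty\le C\|\chi\|_1$.*

*Proof.* Put $A=L^*+\lambda$. The operator $H=(I-A)T^*=I-e^A+T^*$ is the identity plus a compact operator. Its kernel equals that of $T^*$, is finite dimensional, and is invariant under $e^{tA}$.

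If this kernel were nonzero, it would contain an eigenvector of $A$ whose eigenvalue $z$ satisfies $\int_0^1e^{tz}dt=0$. Then $z\in2\pi i\mathbb Z\setminus\{0\}$, contradicting (c). So $H$ is invertible, and $\|H^{-1}\|\le C$ by (11) and compactness.

Let $g'=e^{A/3}H^{-1}(I-A)e^{A/3}e^{A/3}\chi$. Then $T^*g'=e^A\chi$, while $T^*(-A\chi)=\chi-e^A\chi$. By (b), the outer factors in $g'$ map $L^1\to L^2$ and $L^2\to L^\infty$. The middle factor is bounded on $L^2$ by analyticity. ∎

Write $f=O_h(\kappa)$ if $|\nabla^mf|\le C\kappa h^{-m}$ for $m=0,1,2$. The next lemma is the main step. It recovers the betas from eigenfunctions that are small near the point considered, which will make the variance of (7) small.

**Lemma 2.** *Fix $0<t<t'\le3$. The following holds for all small $h$, uniformly in $(a,b)\in\mathcal K$ and $p\in\bar U_t$. Let $Q$ be the ball of radius $h$ about $p$. There are $2d(d-1)$ boxes $B_\iota$, with $\bar Q\subset B_\iota\subset U_{t'}$ and sides at least $(t'-t)/2$, and exponents $\gamma_\iota\in(1,2]$, such that $\phi_{B_\iota}\le Ch^{\gamma_\iota}$ on $Q$. For each $j\ne k$ there are functions $q_\iota$ such that, on $Q$,*

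$$r_{jk}=\sum_\iota q_\iota J\phi_{B_\iota}+O_h(h),\qquad q_\iota=O_h(h^{2-\gamma_\iota}).\tag{12}$$

*Proof. Step 1: two boxes for each pair.* Fix $j\ne k$. Reflecting $x_j$ if necessary, assume $a_{jk}(p)\ge0$. With all entries evaluated at $p$, put

$$\rho=\frac{a_{jk}}{\sqrt{a_{jj}a_{kk}}},\qquad u_1=\frac{x_j-v_{jk}x_k}{\sqrt{a_{jj}(1-\rho^2)}},\qquad u_2=\frac{x_k}{\sqrt{a_{kk}}}.$$

Complete these to linear coordinates $u$ in which $a(p):\nabla^2$ is the Laplacian $\Delta$. Write $z=u_1+iu_2$, $\theta=\arg z$ and $y=(u_3,\dots,u_d)$. If $d=2$, all terms in $y$ are absent.

The set $\{x_j>0,x_k>0\}$ is the wedge $0<\theta<\omega$, where $\omega=\arccos(-\rho)\in[\pi/2,\pi-c]$. Put

$$\gamma=\pi/\omega\in[1+c,2],\qquad S=\operatorname{Im}z^\gamma.$$

For $\iota=1,2$, choose $p_\iota$ so that $p-p_\iota$ has coordinates $z=C_0he^{i\iota\omega/3}$ and $y=0$. Let

$$B_\iota=\{x\in U_{t'}:x_j>p_{\iota,j},\ x_k>p_{\iota,k}\}.$$

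Let $z_\iota$ and $\theta_\iota$ be the coordinates of $x-p_\iota$. For a large constant $C_0$, we have $|z_\iota|\asymp h$ and $|\theta_\iota-\iota\omega/3|\le\omega/12$ on the doubled ball $2Q$.

*Step 2: expansion at the edge.* Fix $\iota$, centre the coordinates $u$ at $p_\iota$, and write $\phi=\phi_{B_\iota}$. Let $\Omega_R$ be the part of the wedge with $|u|<R$. For a small constant $R_0$, the box coincides with the wedge in $|u|<2R_0$. The diffusion matrix in these coordinates is $\bar a=I+O(|u|+h)$. We use a Campanato iteration with the norms

$$\|f\|_R=R^{1-d/2-\gamma}\|\nabla f\|_{L^2(\Omega_R)}.$$

For $h\le R\le R_0$, let $f$ be harmonic in $\Omega_R$ with $\phi-f\in H_0^1(\Omega_R)$. The eigenvalue equation reads

$$\Delta\phi=-\nabla\cdot((\bar a-I)\nabla\phi)+O(|\nabla\phi|+|\phi|).$$

Testing with $\phi-f$ and using Poincaré's inequality gives $\|\phi-f\|_R\le CR\|\phi\|_R$.

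By separation of variables, $f$ is a sum of homogeneous harmonic functions, orthogonal for each norm $\|\cdot\|_R$. Each is $\operatorname{Im}z^{m\gamma}$, for some integer $m\ge1$, times a polynomial in $|z|^2$ and $y$. Those of degrees $\gamma$ and $\gamma+1$ span the space $\{(c+\kappa\cdot y)S\}$. All others have degree at least $2\gamma$.

Let $(c_R+\kappa_R\cdot y)S$ be the orthogonal projection of $\phi$ on this space for $\|\cdot\|_R$, and let $E_R$ be the norm of the remainder. The projection of $f$ is the same at radii $R$ and $R/2$. Hence $\|\phi\|_{R/2}\le(1+CR)\|\phi\|_R$, so $\|\phi\|_R\le C$ along the radii $R=2^{-m}R_0\ge h$, and

$$E_{R/2}\le2^{-\gamma}E_R+CR,\qquad |c_{R/2}-c_R|+R|\kappa_{R/2}-\kappa_R|\le CR.\tag{13}$$

Since $\gamma\ge1+c$, iteration gives

$$E_R\le CR,\qquad|c_R|\le C,\qquad|\kappa_R|\le C\log(2R_0/R).\tag{14}$$

*Step 3: the leading coefficient is not small.* Let $G=S-\epsilon|u|^\gamma$, for a small constant $\epsilon$. On the cone $\{G>0\}$ in the wedge, $|z|\le|u|\le\epsilon^{-1/\gamma}|z|$. With constants independent of $\epsilon$, it follows for $|u|\le R_0$ that

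$$|\nabla G|\asymp|z|^{\gamma-1},\qquad|G\,LG|\le C(\epsilon+R_0+h)|z|^{2\gamma-2}.$$

For small $\epsilon$, $R_0$ and $h$, we therefore have

$$L(G^{5/4})=\tfrac54G^{-3/4}\big(\tfrac18\nabla G^\top\bar a\nabla G+G\,LG\big)\ge0 .$$

Also $L\phi\le0$, and $\phi\ge c$ where the cone meets $|u|=R_0$. The maximum principle gives $\phi\ge cG^{5/4}$ on the truncated cone. By Poincaré's inequality, $\|\phi\|_R\ge cR^{\gamma/4}\ge cR^{1/2}$.

On the other hand, (14) gives $\|\phi\|_R\le C|c_R|+CR\log(2R_0/R)$. Thus $|c_{R_1}|\ge cR_1^{1/2}$ for all sufficiently small dyadic $R_1\ge h$. Fix $R_1$ small enough. By (13), $|c_R|\ge cR_1^{1/2}-CR_1$ is bounded away from zero for $h\le R\le R_1$.

*Step 4: the Hessian.* Take a dyadic $R\asymp h$ with $R\ge h$ and $2Q\subset\Omega_R$. Write $\Phi=(c_\iota+\kappa\cdot y)S$ for the corresponding projection. By (14), $\|\phi-\Phi\|_{L^2(2Q)}\le Ch^{d/2+\gamma+1}$.

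Since $\Phi$ is harmonic, the derivatives of order $m\le3$ of $(L+\lambda)(\phi-\Phi)$ are $O(h^{\gamma-1-m})$ on $2Q$. Rescaled Schauder estimates give $|\nabla^m(\phi-\Phi)|\le Ch^{\gamma+1-m}$ on $Q$ for $m\le4$. Hence $\phi\le Ch^\gamma$ on $Q$ and, in the original coordinates,

$$J\phi=(\tfrac12\nabla^2\Phi,0)+O_h(h^{\gamma-1}).\tag{15}$$

Fix $(D,\beta)\in\mathbb V$, and let $\mathbf r$ be the vector with entries $\mathbf r_{lm}=r_{lm}(p)\cdot(D,\beta)$, $l\ne m$. With $\zeta=\gamma-2$,

$$D:\nabla^2S=\gamma(\gamma-1)|z|^{\zeta}\,\Gamma(\theta),\qquad\Gamma(\theta)=\operatorname{Im}\big(e^{i\zeta\theta}\,\nabla z^\top D\,\nabla z\big).$$

The definitions of $u_1,u_2$ and the identity $\zeta\omega=\pi-2\omega$ give

$$\Gamma(0)=c_*\mathbf r_{jk},\qquad\Gamma(\omega)=c_*\mathbf r_{kj},\qquad c_*=2\{a_{jj}a_{kk}(1-\rho^2)\}^{-1/2}.$$

Because $\Gamma''=-\zeta^2\Gamma$,

$$\Gamma(\theta)=\frac{\sin\zeta(\theta''-\theta)}{\sin\zeta(\theta''-\theta')}\Gamma(\theta')+\frac{\sin\zeta(\theta-\theta')}{\sin\zeta(\theta''-\theta')}\Gamma(\theta''),\tag{16}$$

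with the ratios read as limits at $\zeta=0$. We have $|\zeta|\omega\le\pi-c$. So the ratios and their derivatives are uniformly bounded for angles in $[0,\omega]$ with $\theta''-\theta'\ge\omega/6$, including when the correlation vanishes.

Two terms of $D:\nabla^2\Phi$ contain $\kappa$. We show that both depend on $D$ only through $\mathbf r$.

* For $(\kappa\cdot y)D:\nabla^2S$, apply (16) with $\theta'=0$ and $\theta''=\omega$.
* The other term is $2\xi^\top D\nabla S$, where $\xi=\nabla(\kappa\cdot y)$ and $\nabla S$ is a combination of $e_j$ and $e_k$. Since $\xi^\top a(p)e_k=0$, we have $\xi^\top De_k=\sum_{l\ne k}\xi_l\mathbf r_{lk}$. The same holds for $j$.

Thus (14) and (15) give

$$J\phi_{B_\iota}\cdot(D,\beta)=\tfrac12c_\iota\gamma(\gamma-1)|z_\iota|^\zeta\,\Gamma(\theta_\iota)+O_h(h^{\gamma-1}|\log h|)\cdot\mathbf r+O_h(h^{\gamma-1})\cdot(D,\beta).$$

Now use (16) with $\theta=0$, $\theta'=\theta_1(x)$ and $\theta''=\theta_2(x)$. By Step 3, this yields $q_1,q_2=O_h(h^{2-\gamma})$, independent of $(D,\beta)$, such that

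$$\sum_{\iota=1}^2q_\iota J\phi_{B_\iota}\cdot(D,\beta)=\mathbf r_{jk}+O_h(h|\log h|)\cdot\mathbf r+O_h(h)\cdot(D,\beta).$$

Collect these equations for all ordered pairs. The matrix multiplying $\mathbf r$ is $I+O_h(h|\log h|)$, and its inverse is $O_h(1)$. Solving for $\mathbf r$ and using $r_{jk}(x)-r_{jk}(p)=O_h(h)$ proves (12). ∎

**Lemma 3.** *Fix $0<t<t'\le3$. There is a finite family $\mathcal B$ of boxes in $U_{t'}$ with the following property. For each $(a,b)\in\mathcal K$ there are $\mathbb V$-valued functions $f_B$, vanishing outside compact subsets of $B$ and with $\|f_B\|_{C^2(U_t)}\le C$, such that*

$$w=\sum_{B\in\mathcal B}(w\cdot f_B(x))\,J\phi_B(x)\qquad(w\in\mathbb V,\ x\in U_t).$$

*Proof.* Let $p\in\bar U_t$. Suppose that $(D,\beta)$ is orthogonal to $J\phi_B(p)$ for every box $B\subset U_{t'}$ containing $p$. Letting $h\to0$ in (12) gives $D_{jk}=\alpha_ka_{jk}(p)$, where $\alpha_k=D_{kk}/a_{kk}(p)$. By symmetry, $\alpha_k$ takes one value $\alpha_I$ on each irreducible diagonal block $I$ of $a(p)$.

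Take any box $B_0$, a point $x\in B_0$, and $B=p+\epsilon(B_0-x)$. As $\epsilon\to0$, the rescaled eigenfunctions converge in $C^2_{\rm loc}$ to the principal eigenfunction $\phi^0$ of $\frac12a(p):\nabla^2$ on $B_0$. Therefore $D:\nabla^2\phi^0=0$ on $B_0$.

The function $\phi^0$ is a product over the blocks, so $\sum_I\alpha_I\lambda_I=0$, where $\lambda_I>0$ are the block eigenvalues. Dilating the factors of $B_0$ separately gives $D=0$. The same limit then gives $\beta\cdot\nabla\phi^0=0$ on $B_0$, which forces $\beta=0$.

Thus the vectors $J\phi_B(p)$ span $\mathbb V$. By compactness of $\mathcal K\times\bar U_t$, there are finitely many boxes and cutoffs $0\le\eta_B\in C_c^\infty(B)$ such that $\mathsf G=\sum\eta_BJ\phi_B\otimes J\phi_B\ge cI$ on $\bar U_t$, uniformly over $\mathcal K$. Take $f_B=\eta_B\mathsf G^{-1}J\phi_B$. ∎

For $\vartheta,\tilde\vartheta\in\Theta$, let $\delta$ be the supremum norm on $U_1$ of $(a-\tilde a,\,b^+-\tilde b^+,\,b^--\tilde b^-,\,\mu-\tilde\mu)$. Put

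$$\mathcal D=\mathcal D(\vartheta,\tilde\vartheta)=\|\mu-\tilde\mu\|_{L^1(U_3)}+\sum_{B\in\mathcal B_0}\|\nu_B-\tilde\nu_B\|_1 .$$

**Lemma 4.** *We have $\delta\le C\mathcal D^{(s-1)/(s+d+1)}$. For the preliminary estimator and $h=n^{-1/(2s+d+3)}$, with probability at least $1-C/n$ uniformly over $\mathcal P$,*

$$\delta^2\le h^{s+3+d/2}.\tag{17}$$

*Proof.* For $B\in\mathcal B_0$, (5) gives $\|P_1\tilde\phi-e^{-\tilde\lambda}\tilde\phi\|_1\le C\mathcal D$. Pairing with $\phi^*$ gives $|\lambda-\tilde\lambda|\le C\mathcal D$. Hence $T(L+\lambda)\tilde\phi=e^\lambda P_1\tilde\phi-\tilde\phi$ has $L^1$ norm at most $C\mathcal D$. By Lemma 1,

$$\Big|\int\chi\,(L+\lambda)\tilde\phi\Big|\le C\|\chi\|_{C^2}\mathcal D.$$

Moreover, $(L+\lambda)\tilde\phi=J\tilde\phi\cdot(a-\tilde a,b-\tilde b)+(\lambda-\tilde\lambda)\tilde\phi$. Lemma 3 now yields

$$\Big|\int w\cdot(a-\tilde a,b-\tilde b)\Big|\le C\|w\|_{C^2}\mathcal D\qquad(w\in C_c^2(U_2;\mathbb V)).$$

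By (5), the same argument applies to $b^-$, and the corresponding bound for $\mu$ is immediate. Testing against translates of $K_t$ gives $\delta\le C(t^{-d-2}\mathcal D+t^{s-1})$ for $t\le1$. Optimizing in $t$ proves the first assertion.

Next, write $P_1-\tilde P_1=(P_{1/2}-\tilde P_{1/2})P_{1/2}+\tilde P_{1/2}(P_{1/2}-\tilde P_{1/2})$. By (b) and (11), its Hilbert–Schmidt norm is at most $C\|\vartheta-\tilde\vartheta\|_{L^\infty(U_3)}$. So some $\vartheta_*\in\mathcal N$ satisfies $\mathcal D(\vartheta,\vartheta_*)\le C\varepsilon$.

Let $\Delta_n=\max_\tau|\bar\tau-E_\vartheta\tau|$. The statistic attached to $(\tilde\vartheta,\vartheta_*)$ has $E_{\tilde\vartheta}\tau-E_{\vartheta_*}\tau=\mathcal D(\tilde\vartheta,\vartheta_*)$. The minimizing property therefore gives $\mathcal D(\vartheta,\tilde\vartheta)\le2\Delta_n+C\varepsilon$.

By T3, the law of the selected bars is within $Cne^{-c\log^2n}$ in total variation of the product law. Also $\log|\mathcal N|\le Cn\varepsilon^2$. Hoeffding's inequality and a union bound give $\Delta_n\le C\varepsilon\log n$ with probability at least $1-C/n$. On this event $\delta^2\le Cn^{-\kappa}\log^2n$, where, since $s\ge2d+5$,

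$$\kappa=\frac{2(s-1)^2}{(2s-2+d)(s+d+1)}\ge\frac{8d+16}{15d+24}>\frac{5d+16}{10d+26}\ge\frac{s+3+d/2}{2s+d+3}.$$

This proves (17) for large $n$. ∎

*Remark 3.* In particular, the law of one bar determines both $a$ and $b$ on $U_1$.

**Lemma 5.** *Fix $\tilde\vartheta\in\Theta$ and a small $h$. Let $w=w_0+\sum_{j\ne k}w_{jk}\tilde r_{jk}$, where $w_0=O_h(h^{1-d})$ and $w_{jk}=O_h(h^{-d})$. Suppose that these functions are supported in a subset of $U_{1/3}$ covered by $N\le C/h$ balls of radius $h$. For either sign, $w$ has a representation, not depending on $\vartheta$, such that whenever $\delta\le h^{2+d/2}$,*

$$\Big|EZ_1^\pm[w]-\int w\cdot(a-\tilde a,b^\pm-\tilde b^\pm)\Big|\le CNh^{-2-d/2}\delta^2,\qquad E(Z_1^\pm[w])^2\le CNh^{-d-2}.$$

*Proof.* By (5), it suffices to treat the sign $+$. For any box in use,

$$e^{\tilde\lambda}P_1\tilde\phi-\tilde\phi=\int_0^1e^{\tilde\lambda t}P_t(L-\tilde L)\tilde\phi\,dt.\tag{18}$$

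This function has $L^2$ norm at most $C\delta$. By (11), it is within $C\delta^2$ in $L^2$ of $\tilde T(L-\tilde L)\tilde\phi$. Since $\mu/\tilde\mu=1+O(\delta)$, each summand of (7) has mean

$$\int\chi\,J\tilde\phi\cdot(a-\tilde a,b-\tilde b)+O(\|g\|_2\delta^2).\tag{19}$$

Cover the supports by at most $CN$ balls $Q$ of radius $h$ with bounded overlap, and take a subordinate partition of unity $\eta_Q=O_h(1)$. Apply Lemma 2, with $(t,t')=(1/2,1)$, to each $\eta_Qw_{jk}\tilde r_{jk}$. This gives at most $CN$ *edge terms* $\chi J\tilde\phi$, each with $\chi=O_h(h^{2-\gamma-d})$ supported in one ball $Q$.

The remainder, including $w_0$, is $O_h(h^{1-d})$ on a set of volume at most $CNh^d$. Represent it by Lemma 3 with $(t,t')=(1/2,1)$. This gives a bounded number of summands. By Lemma 1, each has second moment at most $C\|g\|_2^2\le CNh^{-d-2}$.

For an edge term, Lemma 1 gives $g=g_0+g'$, with $|g_0|\le Ch^{-\gamma-d}1_Q$ and $|g'|\le C$. Hence $\|g\|_2\le Ch^{-2-d/2}$. Summing (19) over all terms proves the first bound.

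The parts of (7) containing $g'$ add up to at most $CN$ in absolute value. For the part containing $g_0$, use $\tilde\phi^2\le C\tilde\phi$, (18), and $\tilde\phi\le Ch^\gamma$ on $Q$. Its second moment is at most

$$Ch^{-2\gamma-2d}\int_Q(P_1\tilde\phi+\tilde\phi)\le Ch^{-2\gamma-2d}(h^{\gamma+d}+h^{d/2}\delta)\le Ch^{-d-2}.$$

For each value of $X_0$, only a bounded number of these parts are nonzero. Summing proves the second bound. ∎

*Proof of Theorem 1.* The estimators are bounded. By T3, we may treat the first and last thirds of the sample as independent, at an exponentially small cost. By Lemma 4, we may then fix $\tilde\vartheta$ satisfying (17), at a further cost $C/n$. In particular $\delta\le h^{2+d/2}$.

The components of $\tilde v$ are bounded by $M^2$, and each flow line spends time at most $2h$ in the support of $K_h$. Hence

$$|\nabla^m\psi|+|\nabla^m\psi_1|\le Ch^{1-d-m},\qquad m\le3.$$

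Both functions are supported in $U_{1/3}$, within distance $Ch$ of a curve of bounded length. So Lemma 5 applies to $w^\pm$ with $N\le C/h$. Also $E\,\Xi(X_0)^2\le Ch^{-d-1}$. By the maximal correlation bound in T3, the average in (9) has variance at most $C/(nh^{d+3})=Ch^{2s}$.

For the mean, put $D=a-\tilde a$ and $\beta^\pm=b^\pm-\tilde b^\pm$. Testing the $k$th component of (4) against $\psi$ gives

$$-E\,\Xi(X_0)=\int\mu\,\{De_k\cdot\nabla\psi+(\beta_k^++\beta_k^-)\psi\}.$$

Replacing $\mu$ by $\tilde\mu$ costs $O(\delta^2/h)$. Substitute $D_{lk}=\tilde v_{lk}D_{kk}+\tilde r_{lk}\cdot(D,0)$ and use (8). This gives

$$\int w^+\cdot(D,\beta^+)+\int w^-\cdot(D,\beta^-)-E\,\Xi(X_0)=\int K_hD_{jk}+O(\delta^2/h).$$

By Lemma 5, T4 and (17), the average in (9) has mean

$$D_{jk}(0)+O(h^s+h^{-3-d/2}\delta^2)=D_{jk}(0)+O(h^s).$$

Truncation cannot increase the error, so the first bound follows.

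For (10), note that $\tilde r_{jk}\cdot(D,0)=a_{kk}(v_{jk}-\tilde v_{jk})$ is bounded in $C^s$. Also (17) implies $\delta^2\le (h')^{s+2+d/2}$. Lemma 5, with bandwidth $h'$ and $N\le C$, shows that the average in (10) estimates the value of this function at $0$ with mean squared error at most $C(h')^{2s}$. Dividing by $\tilde a_{kk}(0)$ instead of $a_{kk}(0)$ adds an error $O(\delta^2)$. ∎

**Theorem 2.** *Let $d\ge2$ and $s\ge2d+5$, and let $M$ be sufficiently large, depending on $d$ and $s$. For all large $n$,*

$$\inf_{\check a}\sup_{\mathcal P}E|\check a-a_{11}(0)|^2\ge c\,n^{-2s/(2s+d+3)},$$

*where the infimum is over all estimators based on the bars (2). The bound already holds for reversible processes with zero drift and diagonal $a$ on $U_3$.*

We first prove two facts about a scalar Brownian motion $W$. Let $f_t$ be the density of $(W_t,\min_{[0,t]}W,\max_{[0,t]}W)$, and let $\mathcal H_t$ be the $\sigma$-field generated by this vector.

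**Lemma 6.** *(i) For $1/2\le t\le2$ and $j\le3$, $\int|\partial_t^jf_t|+\int(\partial_t^jf_t)^2/f_t\le C$.*

*(ii) Put $\Lambda(u,\xi)=E\big|E[e^{i\xi W_u}\mid\mathcal H_1]\big|^2$. Then $\Lambda(u,\xi)=\Lambda(1-u,\xi)$, and for $0<u\le1/2$ and $\xi\neq0$,*

$$\Lambda(u,\xi)\le C\big(e^{-\xi^2u/2}+\xi^{-4}u^{-3/2}\big).$$

*Proof.* Let $p_t$ be the Dirichlet heat kernel on $(l,m)$ and let $R=m-l$. Then $f_t(y,l,m)=-\partial_l\partial_mp_t(0,y)$.

(i) Differentiating the Green function gives

$$\int_0^\infty e^{-\omega^2t/2}f_t\,dt=\frac{2\omega}{\sinh\omega R}\{\pi_-(0)\pi_+(y)+\pi_+(0)\pi_-(y)\}.$$

Here $\pi_+(x)=\sinh\omega(x-l)/\sinh\omega R$ and $\pi_-(x)=\sinh\omega(m-x)/\sinh\omega R$ are the Laplace transforms of the exit time through each endpoint. So the expression in braces is the transform of a positive measure $\Pi$. By scaling, $\int e^{cu/R^2}\Pi(du)\le C$.

Let $k$ be the positive density on $(0,\infty)$ with transform $\omega/\sinh\omega$ [22]. Then

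$$f_t=2R^{-3}\int_{[0,t)} k\big((t-u)/R^2\big)\,\Pi(du).$$

The theta series for $k$ have leading terms $\pi^2e^{-\pi^2t/2}$ at infinity and $\sqrt{2/\pi}\,t^{-5/2}e^{-1/(2t)}$ at zero, and may be differentiated termwise. Thus $|k^{(j)}|+(k^{(j)})^2/k\le Ce^{-c(t+1/t)}$. Applying the Cauchy–Schwarz inequality to the convolution, we bound both integrands in (i) by $Ce^{-c(R^2+R^{-2})}$, which is integrable.

(ii) The symmetry follows by time reversal. Let $G=E[e^{i\xi W_u}\mid\mathcal H_{2u}]$, and let $\mathsf R$ be the range of $W$ on $[0,2u]$. We first show that

$$E\big[|G|^2(1+\mathsf R/\sqrt u)\big]\le C(\xi^2u)^{-2}.\tag{20}$$

By scaling, take $u=1$. The joint density of $W_1=z$ and the bar $(y,l,m)$ on $[0,2]$ is

$$q(z)=-\partial_l\partial_m\{p_1(0,z)p_1(z,y)\}.$$

It vanishes at $z=m$, because every term of the product rule has a factor not differentiated in $m$. Likewise it vanishes at $z=l$. Two integrations by parts and Rolle's theorem give $|\int e^{i\xi z}q\,dz|\le3R\xi^{-2}\|q''\|_\infty$.

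For $0<\tau\le R$, Taylor's formula gives $\|q''\|_\infty\le C(\tau^{-3}\|q\|_1+\tau^3\|q\|_{C^5})$. Optimizing in $\tau$ yields

$$\|q''\|_\infty^2\le C(1+R^{-5})\|q\|_1\|q\|_{C^5}.$$

Furthermore $\|q\|_{C^5}\le Ce^{-c(R^2+R^{-2})}$. For $R\le1$ this follows from the sine series for $p_1$. For $R\ge1$ it follows from the image series, in which every product surviving $\partial_l\partial_m$ has a Gaussian factor with argument at least $R/2$ in absolute value. Integrating $(1+R)|\int e^{i\xi z}q|^2/\|q\|_1$ over $(y,l,m)$ proves (20).

Let $\mathcal F=\sigma(W_t:t\ge2u)$. Then $\mathcal H_1\subset\mathcal F\vee\mathcal H_{2u}$, and the conditional expectation of $e^{i\xi W_u}$ given the latter is $G$. So (20) proves (ii) for $u\ge1/4$.

For $u<1/4$, let $\mathsf D$ be the smaller of the distances from $W_{2u}$ to the two extremes of $W$ on $[2u,1]$. It is independent of $\mathcal H_{2u}$, and $P(\mathsf D\le x)\le Cx$. Off the event $A=\{\mathsf R\ge\mathsf D\}$, the extremes on $[0,1]$ are those on $[2u,1]$. Hence $\mathcal H_1$ is contained in the $\sigma$-field that agrees with $\mathcal F$ on $A^c$ and with $\mathcal F\vee\mathcal H_{2u}$ on $A$. Consequently,

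$$\Lambda(u,\xi)\le E[|G|^21_A]+E\frac{|E[G1_{A^c}\mid\mathcal F]|^2}{P(A^c\mid\mathcal F)}.$$

Let $A'=\{\mathsf D\le|W_{2u}|+C_1\sqrt u\}\in\mathcal F$. On $A'$, the ratio is at most $E[|G|^2\mid\mathcal F]$. Off $A'$, its denominator is at least $1/2$ if $C_1$ is large, so the ratio is at most $4|E[G\mid\mathcal F]|^2+4E[|G|^21_A\mid\mathcal F]$.

Finally, $|E[G\mid\mathcal F]|^2=e^{-\xi^2u/2}$ and $P(A\cup A'\mid\mathcal H_{2u})\le C(\mathsf R+\sqrt u)$. Together with (20), these bounds prove (ii). ∎

*Proof of Theorem 2.* Choose a smooth odd function $F$, strictly increasing on $[-4,4]$, with $F(y)=y$ on $[-3,3]$ and $F(8-y)=F(y)$. It has period $16$. Let $\varphi$ be the third derivative of a function in $C_c^\infty(-1,1)$, with $\varphi(0)=1$. Put $h=n^{-1/(2s+d+3)}$ and $\varphi_h=\varphi(F/h)$.

For $\alpha\in\{0,c_0h^s\}$, let $Y_0$ be uniform on $[0,16)^d$, and define

$$dY^1=\Big(1+\alpha\prod_{k\ge2}\varphi_h(Y^k)\Big)^{1/2}dW^1,\qquad dY^k=dW^k\quad(k\ge2).$$

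Set $X^k=F(Y^k)$ for all $k$. Since $|F'|$ and $F''$ are functions of $F$, the process $X$ solves an equation of the form (1). On $U_3$ it has

$$b=0,\qquad\mu=8^{-d},\qquad a=I+\alpha\prod_{k\ge2}\varphi(x_k/h)\,e_1e_1^\top.$$

Modulo $16$, $Y$ is stationary and has a uniformly elliptic generator in divergence form. It is therefore reversible, with a uniform spectral gap and a uniformly bounded transition density at time one. These properties give T3. Both laws thus belong to $\mathcal P$ for large $M$, and their values of $a_{11}(0)$ differ by $c_0h^s$.

The bars of $Y$ determine those of $X$, so it suffices to bound the squared Hellinger distance $\mathsf H^2$ between the two laws of the bars of $Y$. Put $Y'=(Y^2,\dots,Y^d)$. The law of $(Y_0,Y')$ does not depend on $\alpha$. Given $(Y_0,Y')$, the bars of $Y^1$, centred at their opens, are independent with densities $f_{1+\alpha S_i}$, where

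$$S_i=\int_{i-1}^i\prod_{k\ge2}\varphi_h(Y_u^k)\,du.$$

Given the bars of $Y'$, the $S_i$ are independent, and the law of each depends only on its own bar. Let $\mathcal G$ be generated by the first bar of $Y'$. Subadditivity over product measures gives, with $\alpha=c_0h^s$,

$$\mathsf H^2\le nE\int\Big(\sqrt{E[f_{1+\alpha S_1}\mid\mathcal G]}-\sqrt{f_1}\Big)^2.$$

Expand $f_{1+\alpha S_1}$ to second order. By Lemma 6(i), the remainder is $O(\alpha^3)$ in $L^1$. The inequality $(\sqrt{f+x+y}-\sqrt f)^2\le2x^2/f+2|y|$ and Lemma 6(i) then give

$$\mathsf H^2\le Cn\big(\alpha^2\|E[S_1\mid\mathcal G]\|_2^2+\alpha^3\big).\tag{21}$$

Let $c_\xi$, $\xi\in(\pi/8)\mathbb Z$, be the Fourier coefficients of $\varphi_h$. For $m\le3$, $\varphi_h$ is the $m$th derivative of a periodic function of size $O(h^m)$, supported on a set of length $O(h)$ per period. Hence $c_0=0$ and $\sum_{\xi\ne0}|c_\xi|^2\xi^{-2m}\le Ch^{2m+1}$.

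Put $m_u=\|E[\varphi_h(Y_u^2)\mid\mathcal G]\|_2$, so that $m_u\le Ch^{1/2}$. Since $Y_0^2$ is uniform, $m_u^2=\sum|c_\xi|^2\Lambda(u,\xi)$. By Lemma 6(ii), $m_u=m_{1-u}$, and for $u\le1/2$,

$$m_u\le Ch^{1/2}\min\{1,h^3u^{-3/2}\}+Ch^{5/2}u^{-3/4}.$$

Thus $\int_0^1m_u\,du\le Ch^{5/2}$. The coordinates of $Y'$ are independent, so Minkowski's inequality gives

$$\|E[S_1\mid\mathcal G]\|_2\le\int_0^1m_u^{d-1}\,du\le Ch^{(d+3)/2}.$$

By (21), $\mathsf H^2\le Cc_0^2+Ch^{s-d-3}\le1$ for small $c_0$ and large $n$. Le Cam's two-point bound [23, Theorem 2.2] now gives a risk of at least $ch^{2s}$ under one of the two laws. ∎

*Remark 4.* By Theorems 1 and 2, spot betas are strictly easier to estimate from bars than spot variances, in the minimax sense. We do not claim that the rate for the betas is optimal.

## 4. Conclusions

Under T1–T3, with $d\ge2$ and $s\ge2d+5$, highs and lows recorded at a fixed frequency identify the drift and the volatility matrix near the state of interest, even when closes do not. Over the full class, the pointwise minimax rate for the matrix is $n^{-s/(2s+d+3)}$, with no logarithmic gap, and the two-step estimator (9) attains it.

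The estimator uses $s$ and $M$, and its first step searches a large finite net. The extremes are assumed to be those of the continuous path, observed without noise. Lower smoothness, adaptation and efficient computation are not settled here.
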